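# Multi-agent Markov Entanglement across Cuts: A Two-sided Theory of Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Peng (2025) proved that a two-agent Markov decision process (MDP) has an additive Q-value for every additive reward if and only if its transition matrix is separable, provided that each summand depends only on its own agent's reward. They also bounded the decomposition error from above by a measure of Markov entanglement.

We remove the proviso, allow any number $N$ of agents, treat optimal control as well as policy evaluation, and make the equivalence quantitative in both directions. We define the *cut entanglement* $E_{\rm cut}$ by comparing four rows of the transition kernel at a time. For discount factor $\gamma$ and local spaces of size at most $m$, the worst-case error of the best additive approximation lies between $\gamma E_{\rm cut}/6$ and $O(\log\min\{N,m\})\,\gamma E_{\rm cut}/(1-\gamma)^2$. Both bounds are optimal up to absolute constants, including the logarithm.

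For the original, local notion of decomposition we prove a converse to the error bound whose constant depends on neither $N$ nor $m$. As an application, we show that the uniform decomposition error of an index policy is $\Theta(N)$, $\Theta(\sqrt N)$ or exponentially small, and we give a finite test that decides which.

## 1. Introduction

The Q-value of an $N$-agent system has exponentially many entries. A standard remedy is to replace it by a sum,
$$Q(x_1,\ldots,x_N)\approx\sum_{i=1}^N Q_i(x_i),$$
where $x_i$ is the state-action pair of agent $i$. The summands may be learned separately by the agents, or jointly as in value-decomposition networks (Sunehag et al. 2018).

Chen and Peng (2025) asked which dynamics justify this approximation. They call a transition matrix *separable* if it is an affine combination of tensor products of local transition matrices, and *entangled* otherwise. Their main result (Theorems 1 and 2) is that separability is equivalent to exact decomposition for all additive rewards. Its scope is limited in four ways.

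- Necessity is proved for two agents.
- Each $Q_i$ must be determined by the reward of agent $i$ alone. Their Appendix E shows that the theorem fails without this hypothesis, so jointly learned decompositions are not covered.
- Necessity is proved only for exact decomposition. Their approximate results are upper bounds, so a small error yields no conclusion about the dynamics.
- The policy is fixed.

### 1.1 This Paper

We prove a theorem that has none of these four restrictions.

**A sufficient and necessary condition.** Our measure of dependence comes from the following experiment.

> **Cut Entanglement.** Take two configurations of the system and split the agents into two teams. Exchange the coordinates of one team between the two configurations. The cut entanglement $E_{\rm cut}$ is the largest change that this can cause in the next-step law of a single agent, averaged over the two configurations.

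Exact decomposition holds for all additive rewards if and only if $E_{\rm cut}=0$. Equivalently, each agent moves as if it consulted one randomly chosen agent (Theorem 1).

**Decomposition error in general multi-agent MDPs.** Let $D$ be the largest uniform distance from the Q-value to the additive functions, over additive rewards bounded by one. Our main result (Theorem 2) is
$$\frac{\gamma}{6}\,E_{\rm cut}\;\le\; D\;\le\; O\big(\log\min\{N,m\}\big)\,\frac{\gamma}{(1-\gamma)^2}\,E_{\rm cut}.$$
A test on two teams therefore controls the decomposition into $N$ summands. For local spaces of bounded size, nothing is lost as $N$ grows. Neither side can be improved by more than an absolute constant (Theorem 3).

**Local decomposition.** Under the hypothesis of Chen and Peng that $Q_i$ depends only on the reward of agent $i$, we obtain a two-sided bound with no logarithm (Theorem 4). For two agents, it says that error $\varepsilon$ forces the transition matrix to be within $24\varepsilon/\gamma$ of a separable one. Their necessity theorem is the case $\varepsilon=0$.

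**Application.** We determine the order of the uniform decomposition error of index policies in restless bandits, with no attractor or non-degeneracy assumption (Theorem 5).

### 1.2 Other Related Work

The kernels in Theorem 1 have the marginals of the *influence model* of Asavathiratham (2000). Pfeffer (2001) showed that this structure is equivalent to exact propagation of marginals. His proof uses the four-point identity, so the equivalence of (b) and (c) in Theorem 1 is essentially his. He asked whether the structure is useful for factored MDPs, and later studied an approximate version for filtering (Pfeffer 2006). Dou et al. (2022) require the *joint* next-state law to be additive. This characterizes when the Bellman backup of every function is additive, and it generally fails even for independent agents. Park et al. (2023) study related additive kernels in Markov games.

Separable matrices are the no-signalling boxes of quantum information (Degorre et al. 2011, Al-Safi and Short 2013). The coupling step in Corollary 1 follows an idea of Holenstein (2009).

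Upper bounds in terms of the inherent Bellman error are standard (Munos and Szepesvári 2008, Zanette et al. 2020). The point of our Lemma 1 is the converse. Its use of Borsuk's theorem is modeled on the subspace-gap theorem of Krein et al. (1948).

Lemma 2 extends the theorem of Kalton and Roberts (1983) on nearly additive set functions, which is the case $m=2$. See Feige et al. (2020) and Ho and Kania (2026) for constants in that case. The use of concentrating graphs is due to Kalton and Roberts. We combine it with the alias method of Walker (1977) and with a recombination argument of the kind studied by Rabani et al. (1998). Entropy is the classical example of a nearly affine function that is far from affine (Ribe 1979, Brudnyi and Kalton 2000). We have not found the order $\log\min\{N,m\}$ in the literature.

### 1.3 Notations

We write $[N]=\{1,\ldots,N\}$. Logarithms are to base 2. Unless stated otherwise, $\|\cdot\|$ is the supremum norm, and for matrices it is the largest absolute row sum. Total variation distance is $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. For $C\subseteq[N]$, the configuration $[x,z]_C$ agrees with $x$ on $C$ and with $z$ elsewhere.

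## 2. Model

Agent $i\in[N]$ has finite state and action spaces $\mathcal S_i$ and $\mathcal A_i$. Put $X_i=\mathcal S_i\times\mathcal A_i$ and $X=\prod_iX_i$, and assume $|X_i|\le m$, where $N,m\ge2$. The transition kernel $P(s'\mid x)$ is arbitrary, and $\gamma\in(0,1)$ is fixed. Let
$$\mathcal L=\Big\{x\mapsto\sum_{i=1}^N g_i(x_i)\Big\}$$
be the space of *additive* functions on $X$. Rewards $r=\sum_ir_i$ belong to $\mathcal L$.

The Q-value $Q_r$ is the unique solution of $Q=r+\gamma HQ$. We treat two choices of $H$ together.

- **Evaluation.** A global policy $\pi$ is given. Then $H=P^\pi$, where $P^\pi(s',a'\mid x)=P(s'\mid x)\pi(a'\mid s')$. We set $Y_i=X_i$.
- **Control.** Here $(Hq)(x)=\sum_{s'}P(s'\mid x)\max_{a'}q(s',a')$, with the maximum over $\prod_i\mathcal A_i$. We set $Y_i=\mathcal S_i$.

In both cases $H$ is nonexpansive and positively homogeneous. Let $p_i(\cdot\mid x)$ be the law on $Y_i$ of the next state-action pair (evaluation) or next state (control) of agent $i$. For $h:Y_i\to\mathbb R$, write $p_ih(x)=\sum_yp_i(y\mid x)h(y)$.

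The *decomposition error* is
$$D=\max_{r\in\mathcal L,\ \|r\|\le1}\ \operatorname{dist}(Q_r,\mathcal L).$$
By homogeneity, $\operatorname{dist}(Q_r,\mathcal L)\le D\|r\|\le D\sum_i\|r_i\|$ for every additive reward.

For comparison, the agent-wise entanglement of Chen and Peng is
$$E_i=\min_{K}\max_{x\in X}\mathrm{TV}\big(p_i(\cdot\mid x),K(\cdot\mid x_i)\big),$$
where $K$ ranges over transition kernels. In the evaluation problem, they bound the uniform error of local temporal-difference (TD) learning by
$$\frac{4\gamma}{(1-\gamma)^2}\sum_{i=1}^NE_i\|r_i\|.\tag{1}$$

## 3. Exact Value Decomposition

**Definition 1 (Cut Entanglement).**
$$E_{\rm cut}=\max_{i\in[N],\ C\subseteq[N],\ x,z\in X}\mathrm{TV}\left(\frac{p_i(\cdot\mid x)+p_i(\cdot\mid z)}2,\ \frac{p_i(\cdot\mid [x,z]_C)+p_i(\cdot\mid [z,x]_C)}2\right).$$

**Definition 2 (Influence Kernels).** An *influence kernel* from $X$ to $Y_i$ has the form
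$$q(\cdot\mid x)=\sum_{j=1}^N\lambda_jK_j(\cdot\mid x_j),$$
where $\lambda$ is a probability vector and the $K_j$ are transition kernels. We set
$$E_{\rm inf}=\max_i\ \min_q\ \max_x\ \mathrm{TV}\big(p_i(\cdot\mid x),q(\cdot\mid x)\big),$$
with the minimum over influence kernels.

Taking $\lambda_i=1$ for agent $i$ shows that $E_{\rm inf}\le\max_iE_i$.

**Theorem 1.** *In both evaluation and control, the following are equivalent.*

*(a) $Q_r$ is additive for every additive reward $r$.*

*(b) $E_{\rm cut}=0$.*

*(c) Every $p_i$ is an influence kernel.*

This is the case $D=0$ of Theorem 2 below.

### 3.1 An Illustrative Example

Place agents with states $\pm1$ and a single action on a simple 4-regular graph. Let $\bar x_i$ be the average state of the neighbors of $i$. For $0<\beta\le1$, let
$$p_i(+1\mid x)=\tfrac12\big(1+\tanh(\beta\bar x_i)\big).$$
Then $E_i=\frac12\tanh\beta$, so the bound (1) is of first order in $\beta$.

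The kernel $\frac12(1+\beta\bar x_i)$ is an influence kernel, which gives $E_{\rm inf}\le\beta^3/6$. Now give the neighbors of $i$ the states $(+,+,+,+)$ in $x$ and $(+,-,+,-)$ in $z$, and let $C$ consist of the first two neighbors. This gives
$$E_{\rm cut}\ge\tfrac14\big(2\tanh(\beta/2)-\tanh\beta\big)=\Omega(\beta^3).$$
For fixed $\gamma$, Theorem 2 yields $D=\Theta(\beta^3)$, uniformly in $N$.

### 3.2 Comparisons with Markov Entanglement

Separability stops being necessary as soon as either of the first two restrictions in Section 1 is lifted.

Two agents who exchange states at every step are entangled. They satisfy (c), so all their Q-values are additive.

Next, take three binary agents. Let the next pair $(y_1,y_2)$ be uniform subject to $y_1\oplus y_2=x_3$, and let $y_3$ be an independent uniform bit. Every $p_i$ is uniform, so $Q_r$ is additive with $Q_i$ determined by $r_i$. Under a separable matrix, however, the law of $(y_1,y_2)$ cannot depend on $x_3$.

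## 4. Value Decomposition Error in General Multi-agent MDPs

Define
$$\Lambda=\min\big\{2\lceil\log N\rceil,\ 664\lceil\log 2m\rceil\big\}=O(\log\min\{N,m\}).$$

**Theorem 2.** *For every $N$-agent MDP, in both evaluation and control,*
$$\frac\gamma6\,E_{\rm cut}\le D\le\frac{2\gamma\Lambda}{(1-\gamma)^2}\,E_{\rm cut},\qquad\quad \frac{\gamma}{6m}\,E_{\rm inf}\le D\le\frac{4\gamma}{(1-\gamma)^2}\,E_{\rm inf}.$$
*For additive $r$ with $\|r\|\le1$, both upper bounds also hold for $\|Q_r-\hat Q\|$, where $\hat Q$ is any minimizer of the Bellman residual $\|g-r-\gamma Hg\|$ over $g\in\mathcal L$.*

The second pair of inequalities is a structural statement. If the error is small, then every agent's kernel is close to an influence kernel, at a rate independent of $N$.

In the control problem, a greedy policy for $\hat Q$ can be executed by each agent from its own state. Its value is within twice either upper bound of the optimum, because $\hat Q$ has the same residual in the evaluation equation of that policy.

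### 4.1 Proof of Theorem 2

The proof has three steps. The first two rest on lemmas proved in Appendices A and B.

**Step 1: From Q-values to one transition.** We state this step abstractly because Section 6 uses it again.

**Lemma 1.** *Let $L\ne\{0\}$ be a subspace of a finite-dimensional real normed space $V$. Let $H:V\to V$ be nonexpansive and positively homogeneous, and let $Q_r$ solve $Q=r+\gamma HQ$. Put*
$$D=\max_{r\in L,\ \|r\|\le1}\operatorname{dist}(Q_r,L),\qquad\delta=\max_{g\in L,\ \|g\|\le1}\operatorname{dist}(Hg,L).$$
*Then*
$$\frac{\gamma\delta}6\le D\le\frac{2\gamma\delta}{(1-\gamma)^2}.$$
*For $r\in L$ with $\|r\|\le1$, every minimizer of the Bellman residual over $L$ is within $2\gamma\delta/(1-\gamma)^2$ of $Q_r$.*

For the lower bound, we must show that every $g\in L$ is close to the Q-value of some reward in $L$. Neither $r\mapsto Q_r$ nor best approximation need be linear, so we use a degree argument in place of a dimension count.

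**Step 2: From two teams to $N$ agents.** For $f:X\to\mathbb R$, define
$$\square f=\frac14\max_{C,x,z}\big|f(x)+f(z)-f([x,z]_C)-f([z,x]_C)\big|.$$

**Lemma 2.** *Every $f:X\to\mathbb R$ satisfies $\square f\le\operatorname{dist}(f,\mathcal L)\le\Lambda\,\square f$.*

Splitting off one agent at a time would lose a factor of order $N$. We work instead with the dual problem, which compares two distributions with the same marginals. We bring both to a common form by exchanges across cuts.

**Step 3: Putting it together.** Apply Lemma 1 with $V=\mathbb R^X$ and $L=\mathcal L$. It remains to prove
$$E_{\rm cut}\le\delta\le\Lambda E_{\rm cut},\qquad E_{\rm inf}/m\le\delta\le2E_{\rm inf}.\tag{2}$$

The functions $Hg$ with $g\in\mathcal L$ and $\|g\|\le1$ are exactly the functions $\sum_ip_ih_i$ for which $\sum_ih_i(y_i)$ has norm at most one on $\prod_iY_i$. In evaluation this is immediate. In control, the maximum of an additive function over joint actions is additive in the state, and every additive function of the state arises from an action-independent $g$.

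An additive function on a product set can be written as $c+\sum_ih_i$ with $\max h_i=-\min h_i$. Its norm is then $|c|+\sum_i\|h_i\|$. Since $\operatorname{dist}(\cdot,\mathcal L)$ is a seminorm,
$$\delta=\max_i\max_{\|h\|\le1}\operatorname{dist}(p_ih,\mathcal L).\tag{3}$$
By $\ell_1$–$\ell_\infty$ duality, $E_{\rm cut}=\max_i\max_{\|h\|\le1}\square(p_ih)$. Lemma 2 now gives the first half of (2).

If $q$ is an influence kernel, then $qh$ is additive. So (3) gives $\delta\le2E_{\rm inf}$.

For the last inequality, fix $i$. For each $y\in Y_i$, apply (3) to $h=2\cdot\mathbf 1_{\{y\}}-1$ and shift the approximant by a constant. This gives $g_y\in\mathcal L$ with
$$p_i(y\mid x)\le g_y(x)\le p_i(y\mid x)+\delta .$$
Put $Z=1+m\delta$. Add the nonnegative additive function $Z-\sum_yg_y$ to one of the $g_y$, and then set $q(y\mid x)=g_y(x)/Z$. This is a transition kernel with $q\ge p_i/Z$. Its distance from $p_i$ in each row is therefore at most $1-1/Z\le m\delta$.

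It remains to check that $q$ is an influence kernel. Each $q(y\mid\cdot)$ is additive and nonnegative on a product set. Subtract from each summand its minimum, and add the sum of these minima, which is nonnegative, to the first summand. This gives $q(y\mid x)=\sum_jk_j(y,x_j)$ with all $k_j\ge0$. Since $\sum_j\sum_yk_j(y,x_j)=1$ for every $x$, each $\sum_yk_j(y,x_j)$ is a constant $\lambda_j$. Take $K_j=k_j/\lambda_j$ whenever $\lambda_j>0$. This proves (2) and the theorem. ∎

### 4.2 Optimality of the Bounds

**Theorem 3.** *Let $\gamma\in(0,1)$, $N\ge3$, $m\ge2$ and $n=\min\{N-1,m\}$.*

*(a) For every $\eta\in(0,1)$ there is an MDP with $0<E_{\rm cut}\le\eta$ and*
$$D\ge\frac{\gamma\log n}{(1-\gamma)(1-\gamma+\gamma\eta)}\,E_{\rm cut}.$$

*(b) There is an MDP with $E_{\rm cut}=1$ and $D=\gamma$.*

Letting $\eta\to0$ in (a) shows that the logarithm and the squared horizon are needed simultaneously.

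*Proof.* Every agent has a single action, so evaluation and control coincide. Agents not mentioned have a single state.

(a) Agents $1,\ldots,n$ have states in $[n]$ and never move. Let $\mathrm{Ent}(x)\in[0,\log n]$ be the entropy of the empirical distribution of $x_1,\ldots,x_n$.

A cut writes this empirical distribution as a mixture of the empirical distributions of the two teams, with fixed weights. The entropy of such a mixture exceeds the weighted average of the two entropies by a number in $[0,1]$. The weighted average cancels in the four-point sum, so $\square\,\mathrm{Ent}\le\frac12$.

The uniform law on constant vectors and the uniform law on permutations of $[n]$ have the same marginals. Additive functions have the same mean under both, whereas $\mathrm{Ent}$ has means $0$ and $\log n$. Hence $\operatorname{dist}(\mathrm{Ent},\mathcal L)\ge\frac12\log n$.

Put $\phi=\mathrm{Ent}/\log n$. Give agent $N$ the states $\{0,1\}$ and the kernel
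$$p_N(1\mid x)=(1-\eta)x_N+\eta\phi(x).$$
Then $E_{\rm cut}=2\eta\,\square\phi\le\eta/\log n$, and this is positive because $\phi$ is not additive. The expected state of agent $N$ at time $t$ is $(1-\eta)^tx_N+(1-(1-\eta)^t)\phi(x)$. So for $r=2x_N-1$,
$$Q_r-\frac{2\gamma\eta}{(1-\gamma)(1-\gamma+\gamma\eta)}\,\phi\ \in\ \mathcal L.$$
Therefore
$$\operatorname{dist}(Q_r,\mathcal L)\ge\frac{\gamma\eta}{(1-\gamma)(1-\gamma+\gamma\eta)},\tag{4}$$
which proves (a).

(b) Let $x_1,x_2\in\{\pm1\}$. Agent 1 moves to $x_1x_2$, and agent 2 moves to a fresh uniform sign. Then $E_{\rm cut}=1$. For $r=c+ax_1+bx_2$, the function $Q_r-\gamma ax_1x_2$ is additive. Since $\operatorname{dist}(x_1x_2,\mathcal L)=1$, we get $D=\gamma$. ∎

Both $D$ and $E_{\rm cut}$ are continuous in the kernel. The examples can therefore be made irreducible at an arbitrarily small loss.

## 5. Decomposition by Local Rules

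We now return to the notion of Chen and Peng, in the evaluation problem. Fix reward bounds $w_1,\ldots,w_N>0$. A *local rule* for agent $i$ is any map $\Phi_i:\mathbb R^{X_i}\to\mathbb R^{X_i}$, not necessarily linear or continuous. Define
$$D_{\rm loc}=\inf_{\Phi_1,\ldots,\Phi_N}\ \sup_{\|r_i\|\le w_i\ \forall i}\ \max_x\Big|Q_r(x)-\sum_i\Phi_i(r_i)(x_i)\Big|,$$
$$E_{\rm loc}=\min_{K_1,\ldots,K_N}\ \max_x\ \sum_iw_i\,\mathrm{TV}\big(p_i(\cdot\mid x),K_i(\cdot\mid x_i)\big),$$
where the $K_i$ are transition matrices. The maximum is outside the sum, so $E_{\rm loc}\le\sum_iw_iE_i$.

**Theorem 4.** *For every $N$-agent MDP, policy and choice of reward bounds,*
$$\frac\gamma{24}\,E_{\rm loc}\le D_{\rm loc}\le\frac{2\gamma}{(1-\gamma)^2}\,E_{\rm loc}.$$
*The constant $2$ is optimal.*

The upper bound is a refinement of the perturbation argument behind (1). The main content is the lower bound. Its proof replaces arbitrary rules by linear ones, and then shows that these have bounded inverses for all agents outside a set of small total weight. The full proof is in Appendix C.

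### 5.1 Two Agents

Let $E(P^\pi)=\min_{S}\max_x\mathrm{TV}(P^\pi(\cdot\mid x),S(\cdot\mid x))$, with the minimum over separable transition matrices. This is the original measure of Markov entanglement in total variation.

**Corollary 1.** *If $N=2$ and $w_1=w_2=1$, then*
$$\frac\gamma{24}\,E(P^\pi)\le D_{\rm loc}\le\frac{4\gamma}{(1-\gamma)^2}\,E(P^\pi).$$

*Proof.* It suffices to show $E(P^\pi)\le E_{\rm loc}\le2E(P^\pi)$. The $i$-th marginal of a separable matrix depends only on $x_i$, which gives the second inequality.

For the first, take optimal $K_1,K_2$. Draw $y\sim P^\pi(\cdot\mid x)$ and modify each $y_i$ by a maximal coupling so that it has law $K_i(\cdot\mid x_i)$. The resulting transition matrix $S$ is within $E_{\rm loc}$ of $P^\pi$ in every row.

The matrix $S-K_1\otimes K_2$ sums to zero over $y_1$ and also over $y_2$. It therefore lies in $\mathcal Z_1\otimes\mathcal Z_2$, where $\mathcal Z_i$ is the space of matrices on $X_i$ with zero row sums. Each element of $\mathcal Z_i$ is a multiple of a difference of transition matrices. Hence $S$ is a linear combination of tensor products of transition matrices. Comparing row sums shows that the coefficients sum to one, so $S$ is separable. ∎

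### 5.2 Distance Weighted by Stationary Distribution

Let $\mu$ be stationary for $P^\pi$, with positive marginals, and put $\|f\|_\mu=\mathbb E_\mu|f|$. Local TD learning has the limit $Q_i^\pi=(I-\gamma P_i^\pi)^{-1}r_i$, where $P_i^\pi(\cdot\mid x_i)=\mathbb E_\mu[p_i(\cdot\mid x)\mid x_i]$. Put
$$E_i^\mu=\tfrac12\min_K\max_{\|f\|\le1}\|p_if-Kf\|_\mu,$$
where $K$ ranges over transition matrices on $X_i$ and $Kf$ is evaluated at $x_i$. Theorem 6 of Chen and Peng bounds the TD error in $\mu$-norm by $4\gamma(1-\gamma)^{-2}\sum_iw_iE_i^\mu$. It has the following partial converse.

**Proposition 1.**
$$\max_{\|r_i\|\le w_i\ \forall i}\Big\|Q_r-\sum_iQ_i^\pi\Big\|_\mu\ge\frac{\sqrt2\,\gamma}{(1+\gamma)^2}\Big(\sum_i(w_iE_i^\mu)^2\Big)^{1/2}.$$

*Proof.* For any transition matrices $K_i$ and $f_i=(I-\gamma K_i)^{-1}r_i$, the Bellman equation gives
$$(I-\gamma P^\pi)\Big(Q_r-\sum_if_i\Big)=\gamma\sum_i(p_if_i-K_if_i).\tag{5}$$
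Take $K_i=P_i^\pi$. Choose $f_i$ with $\|f_i\|\le w_i/(1+\gamma)$ such that $\Delta_i=p_if_i-K_if_i$ has $\|\Delta_i\|_\mu\ge2w_iE_i^\mu/(1+\gamma)$.

For independent uniform signs $\sigma_i$ and reals $a_i$, Khintchine's inequality states that $\mathbb E|\sum\sigma_ia_i|\ge(\frac12\sum a_i^2)^{1/2}$ (Szarek 1976). Together with Jensen's inequality, it gives signs for which
$$\Big\|\sum_i\sigma_i\Delta_i\Big\|_\mu\ge\Big(\tfrac12\sum_i\|\Delta_i\|_\mu^2\Big)^{1/2}.$$
The rewards $r_i=\sigma_i(I-\gamma K_i)f_i$ satisfy $\|r_i\|\le w_i$. Apply (5) to them. By stationarity, $I-\gamma P^\pi$ has operator norm at most $1+\gamma$ in $\mu$-norm, and the claim follows. ∎

## 6. Application to Index Policies

Consider a restless bandit with $N$ identical agents. Each has states $[d]$, actions $\{0,1\}$ and kernels $P_0,P_1$, and agents move independently given their actions. Fix a rational $\alpha\in(0,1)$ and let $N\to\infty$ with $\alpha N$ an integer. The index policy activates $\alpha N$ agents, preferring smaller states and breaking ties uniformly.

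Let $X^\alpha$ be the set of configurations with exactly $\alpha N$ active agents. For $\rho:[d]\times\{0,1\}\to\mathbb R$, put $r_\rho(x)=\sum_i\rho(x_i)$. With $Q$ denoting the Q-value of the index policy, define
$$D_N=\max_{\|\rho\|\le1}\ \min_{g\in\mathcal L}\ \max_{x\in X^\alpha}|Q_{r_\rho}(x)-g(x)|.$$
Chen and Peng prove an $O(\sqrt N)$ bound on the error averaged under the stationary law, assuming a uniform global attractor and non-degeneracy. We determine when such a bound holds uniformly.

For $1\le k<d$, let $q_k(s,a)=\sum_{s'\le k}P_a(s,s')$ and
$$\ell_k=\alpha\min_sq_k(s,1)+(1-\alpha)\min_sq_k(s,0),\qquad u_k=\alpha\max_sq_k(s,1)+(1-\alpha)\max_sq_k(s,0).$$
Call $k$ *crossing* if $\ell_k<\alpha<u_k$. Call $k$ *touching* if $\ell_k<u_k$, one of these endpoints equals $\alpha$, and the two extreme probabilities defining that endpoint are not both in $\{0,1\}$.

**Theorem 5.** *Fix $P_0,P_1,\alpha$ and $\gamma$. As $N\to\infty$:*

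*(a) if some $k$ is crossing, then $D_N=\Theta(N)$;*

*(b) if no $k$ is crossing and some $k$ is touching, then $D_N=\Theta(\sqrt N)$;*

*(c) otherwise $D_N=O(e^{-cN})$ for some $c>0$.*

Lemma 1 reduces the problem to a single transition, so the long-run behavior of the mean-field dynamics plays no role. The proof is in Appendix D.

The circulant benchmark simulated by Chen and Peng has $\ell_1=0$, $u_1=\frac12$ and $\alpha=\frac15$. For those dynamics, the worst-case uniform error of every additive approximation is linear in $N$.

## 7. Conclusion

Cut entanglement bounds the error of value decomposition from above and below, for any number of agents, in both evaluation and control. The dependence on $N$, $m$ and $\gamma$ in these bounds is optimal up to absolute constants.

Some questions remain open. Lemma 1 applies to policy evaluation in the stationary norm, but Lemma 2 uses the uniform norm on a product set. We do not have a four-point characterization for general stationary weights or for control with coupled action constraints. We also do not claim that the factor $m$ in the bound for $E_{\rm inf}$ is optimal, or that $E_{\rm cut}$ and $\hat Q$ can be computed in time polynomial in $N$.

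## Appendix A. Proof of Lemma 1

The assumptions give $H0=0$, $\|Hg\|\le\|g\|$ and $\delta\le1$. For all $g\in V$ and $r\in L$,
$$(1-\gamma)\|g-Q_r\|\le\|g-r-\gamma Hg\|\le(1+\gamma)\|g-Q_r\|.\tag{6}$$
Taking $g=Q_{r'}$ shows that $r\mapsto Q_r$ is continuous and that
$$\|Q_r-Q_{r'}\|\ge\|r-r'\|/(1+\gamma).\tag{7}$$
The map $r\mapsto Q_r$ is also positively homogeneous.

**Upper bound.** Fix $r\in L$ with $\|r\|\le1$. Let $\mathcal B$ be the closed ball of radius $R=1/(1-\gamma)$ in $L$. For $g\in\mathcal B$, put
$$G(g)=\{u\in\mathcal B:\|u-Hg\|\le2\delta R\}.$$
A nearest point $u_0\in L$ to $Hg$ satisfies $\|u_0-Hg\|\le\delta R$ and $\|u_0\|\le(1+\delta)R$. Hence $u_0/(1+\delta)\in G(g)$.

The correspondence $g\mapsto r+\gamma G(g)$ thus has nonempty convex values and a closed graph. It maps $\mathcal B$ into $\mathcal B$ because $1+\gamma R=R$. By Kakutani's theorem it has a fixed point, whose Bellman residual is at most $2\gamma\delta R$. A minimizer of the residual over $L$ exists by (6), and its residual is no larger. The left inequality of (6) gives the upper bound.

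**Lower bound.** If $D\ge1/(1+\gamma)$, then $D\ge\frac12\ge\gamma\delta/6$. Otherwise choose $D'$ with $D<D'<1/(1+\gamma)$, and put $c=1/(1+\gamma)-D'>0$.

*Step 1: A continuous approximation.* For each unit vector $r_0\in L$, there is $g_0\in L$ with $\|g_0-Q_r\|<D'$ for all $r$ near $r_0$. Combine these vectors by a partition of unity on the unit sphere, and extend by positive homogeneity. This gives a continuous, positively homogeneous $\Psi:L\to L$ with
$$\|\Psi(r)-Q_r\|\le D'\|r\|.$$

*Step 2: $\Psi$ is onto.* For $t\in[0,1]$, let $F_t(r)=\Psi(r)-\Psi(-tr)$. By (7),
$$\|F_t(r)\|\ge(1+t)\,c\,\|r\|.$$
So $F_0=\Psi$ is homotopic to the odd map $F_1$ through maps with no zero on the unit sphere.

Borsuk's theorem states that a continuous odd map from the closed unit ball of $L$ to $L$, with no zero on the sphere, has odd Brouwer degree at $0$ (Deimling 1985, §4). By homotopy invariance, $\Psi$ has nonzero degree at $0$. Its image therefore contains a neighborhood of $0$, and by homogeneity it is all of $L$.

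*Step 3: Conclusion.* Let $g\in L$ with $\|g\|\le1$, and choose $r\in L$ with $\Psi(r)=g$. The bound on $F_0$ gives $\|r\|\le1/c$. Since $g-r\in L$, (6) yields
$$\gamma\operatorname{dist}(Hg,L)\le\|g-r-\gamma Hg\|\le(1+\gamma)D'/c.$$
Maximizing over $g$ and rearranging, we obtain
$$\frac{\gamma\delta}{1+\gamma}\le(1+\gamma+\gamma\delta)D'\le3D'.$$
Letting $D'\downarrow D$ completes the proof. ∎

## Appendix B. Proof of Lemma 2

The four-point sum vanishes on $\mathcal L$, so $\square f\le\operatorname{dist}(f,\mathcal L)$.

A signed measure annihilates $\mathcal L$ exactly when all its single-agent marginals vanish. Linear programming duality therefore gives
$$\operatorname{dist}(f,\mathcal L)=\tfrac12\max\big(\mathbb E_\nu f-\mathbb E_{\nu'}f\big),\tag{8}$$
where $\nu,\nu'$ range over probability laws on $X$ with the same single-agent marginals. These pairs form a rational polytope, so we can fix a rational maximizing pair.

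### B.1 The bound in terms of $N$

Let $x,z$ be independent with law $\nu$. Both $[x,z]_C$ and $[z,x]_C$ have law $\nu_C\otimes\nu_{[N]\setminus C}$, the product of the two team marginals. Replacing $\nu$ by this law changes the mean of $f$ by at most $2\square f$.

If $\nu$ is a product over the blocks of a partition, then the new law is a product over the refinement of that partition by $C$. Give the agents distinct binary labels of length $\lceil\log N\rceil$, and use in turn the cut defined by each bit. The final law is the product of the single-agent marginals.

The same procedure takes $\nu'$ to the same law. By (8), $\operatorname{dist}(f,\mathcal L)\le2\lceil\log N\rceil\,\square f$.

### B.2 The bound in terms of $m$

We use the following theorem.

**Theorem (Pippenger 1977).** *For every $n$ there is an acyclic directed graph with $n$ inputs, $n$ outputs and at most $40n$ edges, in which any $k$ inputs can be joined to any $k$ outputs by $k$ vertex-disjoint directed paths, for every $k\le n$.*

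Such a graph is called a superconcentrator. The pairing of inputs with outputs cannot be prescribed, which is why several rounds are needed below.

**Step 1: Partial rows.** Put $\epsilon=4\square f$ and fix $o\in X$. A *partial row* $u$ assigns an entry $u_i\in X_i$ to each column $i$ in some subset of $[N]$, its domain. Let $\bar f(u)$ be the value of $f$ at $u$ completed by $o$, minus $f(o)$. In particular $\bar f(\emptyset)=0$.

Suppose $u$ and $v$ have disjoint domains. Apply the definition of $\square f$ with $x$ the completion of $u\cup v$, with $z=o$, and with $C$ the domain of $u$. This gives $|\bar f(u\cup v)-\bar f(u)-\bar f(v)|\le\epsilon$. By induction, partial rows $u^1,\ldots,u^k$ with disjoint domains satisfy
$$\Big|\bar f\Big(\bigcup_ju^j\Big)-\sum_j\bar f(u^j)\Big|\le k\epsilon.\tag{9}$$

**Step 2: Moving entries.** Consider a table of $n$ partial rows. For each column, prescribe a target set of rows whose size is the number of entries in that column. We claim that the entries can be moved within their columns onto the target sets, in some order, so that the sum of $\bar f$ over the rows changes by at most $82n\epsilon$.

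Take a superconcentrator. Attach a half-edge entering each input and a half-edge leaving each output. For each column separately, send its entries along vertex-disjoint paths from their present rows to the target rows. Label every edge and half-edge by the partial row formed by the entries that travel along it. The entering half-edges carry the old rows, and the leaving half-edges define the new rows.

At most one entry of each column visits a given vertex. So the incoming labels at a vertex have disjoint domains, as do the outgoing labels, and their two unions are equal. By (9), the incoming and outgoing sums of $\bar f$ differ by at most $\epsilon$ times the degree of the vertex.

Now sum over all vertices. The labels of full edges cancel, and the degrees add up to at most $80n+2n$. This proves the claim.

**Step 3: Separating two colors.** Consider a table of $n$ full rows, with each entry colored red or blue. Split every row into its red and blue parts. Use Step 2 to move the red entries to the top of each column, and again to move the blue entries to the bottom. Then merge the two tables row by row. The result is a table of full rows, and the sum of $f$ has changed by at most
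$$(1+82+82+1)\,n\epsilon=166\,n\epsilon .$$

**Step 4: Packing a column.** A multiset of $kq$ entries from an alphabet of $k$ symbols can be divided into $k$ boxes of size $q$, each containing at most two distinct symbols. This is the alias construction, and we recall its proof.

The case $k=1$ is trivial. For $k\ge2$, a least frequent symbol occurs at most $q$ times, possibly zero, and some other symbol occurs at least $q$ times. Put all copies of the first symbol in a box and fill the box with the second. There remain $(k-1)q$ entries from $k-1$ symbols, so induction applies.

**Step 5: Sorting.** Put $b=\lceil\log m\rceil$. Choose a multiple $n$ of $2^b$ such that $n\nu$ and $n\nu'$ are integral. Represent each law as the empirical law of the rows of an $n\times N$ table. Corresponding columns of the two tables contain the same multiset.

For each column, fix one division of this multiset into $2^b$ boxes as in Step 4, and label the boxes by $\{0,1\}^b$. In both tables, assign the entries to boxes according to this division.

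We sort each table in $b+1$ rounds. Before round $t\le b$, the rows form $2^{t-1}$ consecutive blocks of equal size, indexed by binary strings of length $t-1$. In every column, each block holds exactly the entries whose box label starts with its string. Color an entry red if bit $t$ of its label is $0$, and blue otherwise. Apply Step 3 within each block. Exactly half of each column of a block is red, so the same description holds after the round with twice as many blocks.

After $b$ rounds, each block holds one box in each column. In the last round, fix an order on each $X_i$, color the copies of the smallest symbol of each box red, and apply Step 3 within each block. A box has at most two symbols, so its final arrangement is determined by its contents. The two final tables are therefore identical.

Each round changes the average of $f$ over the rows by at most $166\epsilon$. By (8),
$$\operatorname{dist}(f,\mathcal L)\le166(b+1)\epsilon=664\lceil\log2m\rceil\,\square f.\qquad∎$$

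## Appendix C. Proof of Theorem 4

**Upper bound.** Take optimal $K_i$ and use the rules $\Phi_i(r_i)=f_i=(I-\gamma K_i)^{-1}r_i$. Then $\|f_i\|\le w_i/(1-\gamma)$, so the right side of (5) has norm at most $2\gamma E_{\rm loc}/(1-\gamma)$. The bound follows from $\|(I-\gamma P^\pi)^{-1}\|=1/(1-\gamma)$.

In the example of Theorem 3(a), the choice $K_N(1\mid x_N)=(1-\eta)x_N+\eta/2$ gives $E_{\rm loc}\le w_N\eta/2$. Also, $D_{\rm loc}$ is at least $w_N$ times the right side of (4). Letting $\eta\to0$ shows that the constant $2$ is optimal.

**Lower bound.** Suppose that the rules $\Phi_i$ have worst-case error at most $\varepsilon$. We show that $E_{\rm loc}\le24\varepsilon/\gamma$.

Let $R_i(x)\in\mathbb R^{X_i}$ be the row vector of expected discounted visits of agent $i$, starting from $x$. Write $p_i(x)$ for the row vector $p_i(\cdot\mid x)$ and $\mathbf 1_a$ for a unit row vector. Then $Q_r(x)=\sum_iR_i(x)r_i$ and
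$$R_i(x)=\mathbf 1_{x_i}+\gamma\sum_yP^\pi(y\mid x)R_i(y).\tag{10}$$

*Step 1: Making the rules linear.* Replacing $\Phi_i(f)$ by $\frac12(\Phi_i(f)-\Phi_i(-f))$ does not increase the error. So we may assume that the rules are odd. Put
$$d_i(x)=\sup_{\|f\|\le w_i}\big|R_i(x)f-\Phi_i(f)(x_i)\big|.$$
For fixed $x$, the rewards can be chosen separately so that all the errors have the same sign. Hence $\sum_id_i(x)\le\varepsilon$.

For $a\in X_i$, let row $a$ of the matrix $G_i$ be $R_i(z)$, where $z$ minimizes $d_i$ subject to $z_i=a$. Put $e_i(x)=R_i(x)-\mathbf 1_{x_i}G_i$. If $x_i=a$, the rule gives the same prediction at $x$ and $z$. Therefore
$$w_i\|e_i(x)\|_1\le d_i(x)+d_i(z)\le2d_i(x).$$

*Step 2: An approximate inverse.* Substituting into (10) gives
$$\xi_i(x):=\big(\mathbf 1_{x_i}-\gamma p_i(x)\big)G_i-\mathbf 1_{x_i}=\gamma\sum_yP^\pi(y\mid x)e_i(y)-e_i(x).$$
Consequently
$$\sum_iw_i\|\xi_i(x)\|_1\le4\varepsilon\qquad\text{for every }x.\tag{11}$$
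Let $\zeta^i(a)$ minimize $\|\xi_i(x)\|_1$ subject to $x_i=a$. Let $K_i$ be the transition matrix whose row $a$ is $p_i(\zeta^i(a))$, and put
$$v_i=\max_a\|\xi_i(\zeta^i(a))\|_1=\|(I-\gamma K_i)G_i-I\|.$$
Since $X$ is a product, there is one configuration $x^*$ whose $i$-th coordinate attains this maximum for every $i$. Then $\|\xi_i(x^*)\|_1\ge v_i$ for all $i$, and (11) gives $\sum_iw_iv_i\le4\varepsilon$. The agents with $v_i>\frac12$ therefore have total weight at most $8\varepsilon$.

*Step 3: Putting it together.* Suppose $v_i\le\frac12$. Then $M_i=(I-\gamma K_i)G_i$ is invertible with $\|M_i^{-1}\|\le2$. So $G_i^{-1}=M_i^{-1}(I-\gamma K_i)$ has norm at most $4$. Moreover,
$$\gamma\big(p_i(x)-\mathbf 1_{x_i}K_i\big)G_i=\xi_i(\zeta^i(x_i))-\xi_i(x),$$
and the right side has $\ell_1$-norm at most $2\|\xi_i(x)\|_1$. Multiplying on the right by $G_i^{-1}$ gives
$$\mathrm{TV}\big(p_i(\cdot\mid x),K_i(\cdot\mid x_i)\big)\le\frac4\gamma\|\xi_i(x)\|_1.$$
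For the remaining agents, bound the total variation by $1$. By (11),
$$E_{\rm loc}\le\frac{16\varepsilon}\gamma+8\varepsilon\le\frac{24\varepsilon}\gamma.\qquad∎$$

## Appendix D. Proof of Theorem 5

Below, $\asymp$ denotes equality up to positive factors independent of $N$.

**Step 1: Reduction to one transition.** Let $V$ be the space of permutation-invariant functions on $X^\alpha$, with the supremum norm. Let $L=\{r_\rho\}\subseteq V$. The index policy is symmetric and feasible, so $P^\pi$ acts on $V$. By averaging over permutations, the distance from an element of $V$ to the additive functions equals its distance to $L$.

Clearly $\|r_\rho\|\le N\|\rho\|$. Conversely, adding a multiple of $a-\alpha$ to $\rho(s,a)$ does not change $r_\rho$ on $X^\alpha$, so we can arrange $\rho(1,0)=0$. Placing all active agents in state $s$ and all others in state $s'$ gives
$$|\alpha\rho(s,1)+(1-\alpha)\rho(s',0)|\le\|r_\rho\|/N.$$
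Taking first $s'=1$ and then arbitrary $s'$ shows that $\|\rho\|\le C_\alpha\|r_\rho\|/N$, where $C_\alpha$ depends only on $\alpha$. Thus $\{r_\rho:\|\rho\|\le1\}$ lies between the balls of radii $N/C_\alpha$ and $N$ in $L$. Lemma 1 now gives
$$D_N\asymp\max_{\|\rho\|\le1}\operatorname{dist}(P^\pi r_\rho,L).$$

The functions $\mathbf 1\{s\le k\}$ and $\mathbf 1\{s\le k,\ a=0\}$, for $k\in[d]$, form a basis of the local rewards. Let $C_k$ be the number of agents whose next state is at most $k$. For the first kind of basis function, $P^\pi r_\rho(x)=\mathbb E_xC_k=\sum_iq_k(x_i)$, which lies in $L$. For the second kind, $P^\pi r_\rho$ equals
$$\psi_k(x)=\mathbb E_x(C_k-\alpha N)_+ .$$
Since $\psi_d$ is constant,
$$D_N\asymp\max_{k<d}\operatorname{dist}(\psi_k,L).\tag{12}$$

**Step 2: A test for additivity.** Fix $k<d$ and drop it from the notation. Given $x\in X^\alpha$, the count $C$ is a sum of $N$ independent Bernoulli variables. Its mean lies in $[\ell N,uN]$ and its variance is at most $N/4$.

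Fix a feasible action vector. Choose the states in $x^+$ to maximize every $q(x_i)$, and those in $x^-$ to minimize it. For $\theta\in[0,1]$, let $x^\theta$ take each coordinate independently from $x^+$ with probability $\theta$, and from $x^-$ otherwise.

Every additive $g$ satisfies $\mathbb Eg(x^\theta)=\theta g(x^+)+(1-\theta)g(x^-)$. Since $\psi\ge0$,
$$2\operatorname{dist}(\psi,L)\ge\theta\psi(x^+)-\mathbb E\psi(x^\theta).\tag{13}$$
When the system starts from the random configuration $x^\theta$, the count $C$ is again a sum of independent Bernoulli variables. Its mean is $(\theta u+(1-\theta)\ell)N$.

**Step 3: The cases.**

*Case $\ell<\alpha<u$.* Choose $\theta\in(0,1)$ with $\theta u+(1-\theta)\ell=\alpha$. Then $\mathbb E\psi(x^\theta)\le\sqrt N/2$, while $\psi(x^+)\ge(u-\alpha)N$ by Jensen's inequality. By (13) and $0\le\psi\le N$, the distance is $\Theta(N)$.

*Case $\ell=u$.* Here $q(s,a)$ does not depend on $s$. So $\psi$ is constant on $X^\alpha$ and the distance is zero.

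*Case $u<\alpha$.* Hoeffding's inequality gives $0\le\psi\le Ne^{-2(\alpha-u)^2N}$.

*Case $\ell<u=\alpha$.* The variance bound gives $0\le\psi\le\sqrt N/2$. Suppose first that both maximal probabilities are in $\{0,1\}$. Then at most $uN=\alpha N$ agents can contribute to $C$, so $\psi=0$.

Otherwise $k$ is touching. Started from $x^+$, the count $C$ has mean $\alpha N$ and variance $\sigma^2N$ for a fixed $\sigma>0$. The central limit theorem gives $\psi(x^+)=\Omega(\sqrt N)$. Hoeffding's inequality shows that $\mathbb E\psi(x^{1/2})$ is exponentially small. By (13), the distance is $\Theta(\sqrt N)$.

*Cases $\alpha<\ell$ and $\alpha=\ell<u$.* Replace $\psi$ by $\mathbb E_x(\alpha N-C)_+=\psi(x)-(\mathbb E_xC-\alpha N)$, which has the same distance to $L$. The two preceding cases then apply to $N-C$ with threshold $(1-\alpha)N$, with $x^+$ and $x^-$ exchanged.

So the distance is $\Theta(N)$ when $k$ is crossing, $\Theta(\sqrt N)$ when $k$ is touching, and zero or exponentially small otherwise. The theorem follows from (12). ∎
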